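# A Short Convergence Proof for Policy Mirror Descent with Operator World Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** POWR, introduced by Novelli, Pratticò, Pontil and Ciliberto, runs $T$ steps of Policy Mirror Descent (PMD) on a kernel world model fitted to $n$ transitions. Its main theorem bounds the optimality gap by $O(1/T+\delta^2n^{-\alpha})$. We give a short proof of this bound under the original hypotheses, with the constant of the second term depending on $T$. The dependence is polynomial on Lipschitz domains. It disappears for finite state spaces, and also once $n$ is large relative to $T$ and $\delta$. We then show that it cannot be removed in general: read with one constant for all $T$ and $n$, the theorem is false, and no other learner attains its rate.

## 1 Introduction

Policy Mirror Descent reaches an optimal policy at rate $1/T$ when it is given exact action-value functions [2, 3]. In Reinforcement Learning (RL) these functions must be estimated. Novelli et al. [1] obtain them from a world model, learned once as a conditional mean embedding (CME) between Sobolev spaces. For the resulting algorithm, POWR, they state [1, Thm. 9] that a source condition of order $\beta$ implies

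$$J(\pi_*)-J(\pi_T)\le O\Big(\frac1T+\delta^2n^{-\alpha}\Big),\qquad \alpha\in\Big(\frac{\beta}{2+2\beta},\frac{\beta}{1+2\beta}\Big),\tag{1}$$

with probability at least $1-4e^{-\delta}$. Their proof, the only one we know of, uses measurable selection, the three-point lemma, the performance difference lemma, the simulation lemma, and the learning rate theorems of [4, 5].

The statement leaves open what the constant in (1) may depend on, and this matters. The proof of [1, Lemma 8] bounds the effect of the model error on a value function $v$ by a Hilbert–Schmidt norm times $\|v\|_\infty$. Cauchy–Schwarz gives the Hilbert space norm of $v$ instead, and that norm can grow with $T$. The same lemma assumes that the learned Bellman operator is a contraction, which is neither assumed nor verified in the theorem. Some dependence on $T$ is in fact necessary: **with a constant uniform in both $T$ and $n$, (1) is false** (Theorem 6). We therefore prove (1) with this dependence made explicit (Theorem 5).

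Our proof uses none of the tools listed above. It rests on two observations. First, an estimated action-value function solves the *true* Bellman equation up to a small residual, so the learned model need not be a contraction. Second, the average of the past value functions lies approximately above the optimal value and approximately below the value of the last policy. Beyond basic facts on Sobolev spaces, we import only Bernstein's inequality and Moser's composition estimate. A qualitative form of the latter is already used in [1].

Several ingredients have precedents. Our PMD argument is closest to that of Nanda and Chen [6], who study natural policy gradient in finite problems through averaged action-value functions and Bellman monotonicity. Such averages appear earlier in [7, 8], and the log-partition inequalities we use are those behind [2]. Grünewälder et al. [9] analyze value iteration with normalized CMEs, and their bound does carry a Hilbert space norm of an approximate value function. Our regression step follows the integral operator method of [10, 11]. Long and Han [12] give other dimension-dependent lower bounds for kernel RL. Ours combines the random-sign method for individual lower bounds [13, Ch. 3] with moment matching against the absolute value, as in [14].

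**Contributions.** We provide: *i)* a direct last-iterate bound for inexact PMD on general state spaces; *ii)* an a priori estimate showing both that the linear systems in POWR are solvable and that their solutions are accurate; *iii)* a self-contained proof of (1) with explicit dependence on $T$; *iv)* a counterexample to the uniform reading of (1).

## 2 Problem Formulation and Policy Mirror Descent

We work in the setting of [1, Thm. 9]. The Markov decision process (MDP) has a compact state space $\mathcal X\subset\mathbb R^d$ and a finite action set $\mathcal A$. We write $\Omega=\mathcal X\times\mathcal A$. The transition kernel is $\tau$, the initial distribution is $\nu$, the reward $r\ge0$ is bounded, and the discount is $\gamma\in(0,1)$. Put $h=1/(1-\gamma)$. All functions and policies are Borel. Define

$$(\mathsf Tf)(x,a)=\int f(x')\,\tau(dx'|x,a),\qquad(\mathsf P_\pi g)(x)=\sum_a\pi(a|x)g(x,a).$$

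The value functions satisfy $q_\pi=r+\gamma\mathsf Tv_\pi$ and $v_\pi=\mathsf P_\pi q_\pi$, and take values in $[0,h\|r\|_\infty]$. The objective is $J(\pi)=\int v_\pi\,d\nu$, and $\pi_*$ is an optimal policy.

For bounded $f$ we have $v_\pi-f=\sum_{j\ge0}(\gamma\mathsf P_\pi\mathsf T)^j[\mathsf P_\pi(r+\gamma\mathsf Tf)-f]$. This gives the usual comparison principle: for any real number $c$,

$$\mathsf P_\pi(r+\gamma\mathsf Tf)\le f+c\quad\Longrightarrow\quad v_\pi\le f+hc,\tag{2}$$

and likewise with both inequalities reversed.

**Policy Mirror Descent.** Given a step size $\eta>0$, bounded initial logits $g_0$, and estimates $\hat q_t$ of $q_{\pi_t}$, PMD with the Kullback–Leibler divergence sets

$$\pi_t(\cdot|x)=\operatorname{softmax}\big(g_0(x,\cdot)+\eta Q_t(x,\cdot)\big),\qquad Q_t=\sum_{j<t}\hat q_j.\tag{3}$$

We abbreviate $\mathsf P_{\pi_t},q_{\pi_t},v_{\pi_t}$ to $\mathsf P_t,q_t,v_t$, and set

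$$D_0=\sup_\Omega\log(1/\pi_0),\qquad c_0=hD_0/\eta+h^2\|r\|_\infty .$$

For a uniform initial policy, $D_0=\log|\mathcal A|$.

## 3 Operator World Models and POWR

**Function spaces.** Let $s>d/2$. The space $\mathcal H=W^{2,s}(\mathcal X)$ consists of the restrictions to $\mathcal X$ of functions in $H^s(\mathbb R^d)$, with any Hilbert norm equivalent to the quotient norm. It has a bounded continuous reproducing kernel $k$, with feature map $\phi$.

Let $\mathcal G=\mathcal H^{\mathcal A}$, with feature map $\psi(x,a)=\phi(x)\otimes e_a$, and let $\kappa=\sup\|\psi\|_{\mathcal G}$. Let $\mathcal F$ be the function space with feature map $\varphi=\phi\otimes\phi$, that is, with kernel $k^2$. Since $\|ff'\|_{\mathcal F}\le\|f\|_{\mathcal H}\|f'\|_{\mathcal H}$, viewing a policy as a function on $\Omega$ gives

$$\|\mathsf P_\pi g\|_{\mathcal F}\le\|\pi\|_{\mathcal G}\|g\|_{\mathcal G}.\tag{4}$$

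**Learning the world model.** The data are $n$ independent triples $(z_i,r(z_i),x_i')$. Here $z_i=(x_i,a_i)$ has a law $\rho$ with full support, and $x_i'\sim\tau(\cdot|z_i)$. Write $\psi_i=\psi(z_i)$, and let $g\otimes f$ denote the operator $\langle f,\cdot\rangle g$. Set $C_\rho=\mathbb E[\psi_1\otimes\psi_1]$ and $C_n=\frac1n\sum_i\psi_i\otimes\psi_i$. The ridge estimators of [1] are

$$r_n=(C_n+\lambda)^{-1}\frac1n\sum_ir(z_i)\psi_i,\qquad\mathsf T_n=(C_n+\lambda)^{-1}\frac1n\sum_i\psi_i\otimes\varphi(x_i').$$

**POWR.** The algorithm runs (3) with $g_0\in\mathcal G$, taking $\hat q_t\in\mathcal G$ to be the solution of

$$\hat q_t=r_n+\gamma\mathsf T_n\mathsf P_t\hat q_t.\tag{5}$$

Since $\mathsf T_n$ has finite rank, (5) is uniquely solvable exactly when its homogeneous version has only the zero solution. We then call it *nonsingular*. This is equivalent to invertibility of the $n\times n$ matrix in [1, Alg. 1]. If a singular system occurs, the output may be any policy.

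Throughout we make the regularity assumption of [1].

**Assumption 1 (Strong source condition).** For some $\beta>0$, we have $r=C_\rho^\beta r_0$ and $\mathsf T|_{\mathcal F}=C_\rho^\beta\mathsf B$, where $r_0\in\mathcal G$ and $\mathsf B:\mathcal F\to\mathcal G$ is Hilbert–Schmidt.

## 4 Theoretical Analysis

Constants, including those hidden in $\lesssim$, may depend on the MDP, $\mathcal H$, $\rho$, $\beta$, $\eta$ and $g_0$. They do not depend on $n$, $T$, $\delta$ or the sample. The first three lemmas are deterministic. We let $\varepsilon$ denote a bound on the model error,

$$\|r_n-r\|_{\mathcal G}+\|\mathsf T_n-\mathsf T|_{\mathcal F}\|_{\rm HS}\le\varepsilon,\tag{6}$$

and put $\theta=1/(1+2\beta)<1$. Proofs are in the appendices.

**The action-value error.** We start with an estimate for solutions of (5), allowing the reward to be scaled down.

**Lemma 1 (A priori estimate).** *There is a constant $K$ with the following property. Assume (6). Let $g\in\mathcal G$ satisfy $g=c\,r_n+\gamma\mathsf T_n\mathsf P_\pi g$ for a policy $\pi$ and some $c\in[0,1]$, and let $\|\mathsf P_\pi g\|_{\mathcal F}\le L$ with $L\ge1$. Then*

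$$\|g-c\,q_\pi\|_\infty\le h\kappa\,\varepsilon L.$$

*If also $\varepsilon L\le1$, then $\|g\|_\infty\le K$ and $\|g\|_{\mathcal G}\le KL^\theta$.*

**POWR is well-defined.** The last bound is sublinear in $L$. This rules out both large solutions and singular systems.

**Lemma 2 (Solvability).** *There are numbers $1\le L_0\le L_1\le\cdots$, independent of $n$ and the sample, with the following property. If (6) holds and $\varepsilon L_t\le1$, then for every $j\le t$ the system (5) at step $j$ is nonsingular and $\|\mathsf P_j\hat q_j\|_{\mathcal F}\le L_j$.*

*If $\mathcal X$ is the closure of a bounded Lipschitz domain, one can take $L_t\lesssim(t+1)^m$ with $m=(\lfloor s\rfloor+2)(1+\frac1{2\beta})$. If $\mathcal X$ is finite, one can take $L_t$ constant.*

**Inexact PMD converges.** The next bound concerns the last iterate and holds at every state.

**Lemma 3 (Inexact PMD).** *If the policies follow (3) and $\|\hat q_t-q_t\|_\infty\le\epsilon$ for all $t<T$, then*

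$$v_{\pi_*}-v_T\le c_0/T+4h^2\epsilon.$$

**The model error.** We fix the regularization by

$$b=\min(\beta,1),\qquad p=\frac d{2s}<1,\qquad\lambda=n^{-1/(1+2b+p)},\qquad\alpha_0=\frac b{1+2b+p}.$$

For finite $\mathcal X$ we take instead $\lambda=n^{-1/2}$ and $\alpha_0=1/2$.

**Lemma 4 (Learning rate).** *There is a constant $C_1$ such that, if $\delta\ge1$ and $\varepsilon:=C_1\delta n^{-\alpha_0}\le1$, then (6) holds with probability at least $1-4e^{-\delta}$.*

**POWR converges.** Combining the four lemmas gives the main result. We take $\delta\ge1$, since otherwise (1) is vacuous.

**Theorem 5.** *Under Assumption 1 there is a constant $C$ such that, for every $n$ and $\delta\ge1$, the following hold simultaneously for all $T\ge1$ with probability at least $1-4e^{-\delta}$.*

*(a) With $L_T$ as in Lemma 2,*

$$J(\pi_*)-J(\pi_T)\le\frac{c_0}T+CL_T\,\delta n^{-\alpha_0}.$$

*(b) For every $\alpha\le\beta/(1+2\beta)$,*

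$$J(\pi_*)-J(\pi_T)\le\frac{c_0+1}T+C^2TL_T^2\;\delta^2n^{-\alpha}.$$

*The second term can be omitted when $n\ge(C\delta TL_T)^{1/\alpha_0}$.*

*(c) If the first $T$ systems are nonsingular, then $L_T$ in (a) can be replaced by $\hat L_T=\max\{1,\max_{t<T}\|\mathsf P_t\hat q_t\|_{\mathcal F}\}$.*

Part (b) is (1), for every $\beta>0$ and every exponent in the stated interval. It follows from the more informative part (a) by trading powers of $T$ for powers of $n$. On Lipschitz domains it yields polynomial sample complexity.

The theorem also gives (1) with a constant uniform in $T$ and $n$ in two cases. The first is finite $\mathcal X$, for every $\beta$. The second is bounded $\hat L_T$ with $\beta\le1$, since $\alpha_0$ then lies in the interval in (1). A norm bound of this kind is what the argument in [1] uses implicitly.

**The constant cannot be uniform.** Assumption 1 describes the action of $\mathsf T$ on smooth functions. The optimal value function is a maximum over actions and can have a kink. The following result exploits this.

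**Theorem 6.** *Fix $\gamma\in(0,1)$ and integers $\beta\ge1$, $d\ge2$. Let $\mathcal X=[-1,1]^d$, $\mathcal A=\{\pm1\}$ and $s=(2\beta+2)d$, with the standard Sobolev norm and uniform $\nu$ and $\rho$. For any learner mapping $n$ samples to a policy $\hat\pi_n$, there are an MDP satisfying Assumption 1 and a constant $c>0$ such that*

$$\mathbb P\Big(J(\pi_*)-J(\hat\pi_n)\ge c\,n^{-(2\beta+4)/d}\Big)\ge\frac1{10}\qquad\text{for infinitely many }n.$$

Apply this to POWR with $T=n$ and any rule for choosing $\lambda$ from the data. For $\beta=1$ and $d=24$, the gap is infinitely often at least $cn^{-1/4}$ with probability at least $0.1$. A uniform version of (1) with $\delta=4$ would make it $O(n^{-\alpha})$, for some $\alpha>1/4$, with probability above $0.92$. This is a contradiction, even if the constant depends on the MDP. Assumption 1 for one value of $\beta$ implies it for all smaller values, so large $d$ gives the same contradiction for every real $\beta>0$.

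## 5 Conclusions and Future Work

The convergence of POWR follows from the Bellman comparison principle, one a priori estimate and Bernstein's inequality. The statistical term carries the Hilbert space norm of the estimated value functions, and Theorem 6 shows that this factor cannot be dropped. We have not optimized the exponent $m$. We also leave open whether a slower, dimension-dependent rate holds uniformly in $T$, without stopping the iterations early.

# Appendix

Appendix A treats the learned Bellman equation, Appendix B treats PMD, and Appendix C completes the proof of Theorem 5. Appendix D proves Theorem 6 and is independent of the rest.

## A Operatorial Results

### A.1 Two classical inequalities

**Bernstein's inequality** [10, Lemma 2]. Let $\xi_i$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|\le M$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$. With probability at least $1-2e^{-\delta}$,

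$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{2M\delta}n+\sqrt{\frac{2\sigma^2\delta}n}.$$

**Moser's estimate** [15, §3.1]. Let $\ell=\lfloor s\rfloor+2$, and let $\Phi\in C_c^\infty(\mathbb R^N)$ with $\Phi(0)=0$. If $u\in H^s(\mathbb R^d)^N$ and $\|u\|_\infty\le B$, then $\|\Phi(u)\|_{H^s}\le C(s,d,N,B)\|\Phi\|_{C^\ell}\|u\|_{H^s}$.

To use this on $\mathcal X$, extend $u$ to $\mathbb R^d$, subtract $\Phi(0)$, and cut off $\Phi$ away from the values of $u$ on $\mathcal X$. The minimal-norm extension shows that every smooth $\Phi$ maps bounded subsets of $\mathcal H^N$ to bounded subsets of $\mathcal H$. On a Lipschitz domain, Stein's extension operator [16, Ch. VI] is bounded in both $L^\infty$ and $H^s$ (by interpolation for fractional $s$). There we obtain

$$\|\Phi(u)\|_{\mathcal H}\le C_B\|\Phi\|_{C^\ell(\{|y|\le B+1\})}\big(1+\|u\|_{\mathcal H^N}\big)\quad\text{whenever }\|u\|_\infty\le B.\tag{A.1}$$

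### A.2 Proof of Lemma 1

Write

$$g=cr+\gamma\mathsf T\mathsf P_\pi g+\zeta,\qquad\zeta=c(r_n-r)+\gamma(\mathsf T_n-\mathsf T)\mathsf P_\pi g.\tag{A.2}$$

By (6), $\|\zeta\|_{\mathcal G}\le\varepsilon L$, so $\|\zeta\|_\infty\le\kappa\varepsilon L$. The identity $g-cq_\pi=\sum_{j\ge0}(\gamma\mathsf T\mathsf P_\pi)^j\zeta$ gives the first claim. If $\varepsilon L\le1$, it also gives $\|g\|_\infty\le h(\|r\|_\infty+\kappa)$.

Let $w=\mathsf B\mathsf P_\pi g$, so that $\mathsf T\mathsf P_\pi g=C_\rho^\beta w$ and $\|w\|_{\mathcal G}\le\|\mathsf B\|L$. By the definition of $C_\rho$,

$$\|C_\rho^{\beta+1/2}w\|_{\mathcal G}=\|\mathsf T\mathsf P_\pi g\|_{L^2(\rho)}\le\|g\|_\infty.$$

Since $\beta=(1-\theta)(\beta+\frac12)$, Hölder's inequality in an eigenbasis of $C_\rho$ yields

$$\|\mathsf T\mathsf P_\pi g\|_{\mathcal G}\le\|w\|_{\mathcal G}^\theta\,\|C_\rho^{\beta+1/2}w\|_{\mathcal G}^{1-\theta}\lesssim L^\theta.$$

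Substituting in (A.2) gives $\|g\|_{\mathcal G}\lesssim L^\theta$. ∎

### A.3 Proof of Lemma 2

We argue by induction, with $L_{-1}=1$. Let $L_t\ge L_{t-1}$ be chosen below, and assume $\varepsilon L_t\le1$. The induction hypothesis and Lemma 1 give

$$\|Q_t\|_\infty\le tK,\qquad\|Q_t\|_{\mathcal G}\le tKL_{t-1}^\theta.$$

Softmax is smooth, so $\|\pi_t\|_{\mathcal G}\le A_t$ for a number $A_t$ determined by $t$ and $L_{t-1}$.

Suppose the claim fails at step $t$. Then either $\|\mathsf P_t\hat q_t\|_{\mathcal F}>L_t$, or the equation $g=\gamma\mathsf T_n\mathsf P_tg$ has a nonzero solution, for which necessarily $\mathsf P_tg\ne0$. In both cases rescaling, as in the Leray–Schauder method, produces $g\in\mathcal G$ and $c\in[0,1]$ with

$$g=c\,r_n+\gamma\mathsf T_n\mathsf P_tg,\qquad\|\mathsf P_tg\|_{\mathcal F}=L_t.$$

By (4) and Lemma 1, $L_t\le A_tKL_t^\theta$. Choosing $L_t>(A_tK)^{1/(1-\theta)}$ makes this impossible. This proves the first assertion.

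For the two refinements, only the final estimate changes. If $\mathcal X$ is finite, then $L_t=\|\mathsf P_tg\|_{\mathcal F}\lesssim\|g\|_\infty\le K$, so a large constant $L_t$ gives the contradiction.

On a Lipschitz domain, write $\mathsf P_tg=\Phi_t\big(g_0,\frac{Q_t}{t+1},g\big)$, where

$$\Phi_t(y,y',y'')=\big\langle\operatorname{softmax}\big(y+\eta(t+1)y'\big),\,y''\big\rangle.$$

The three arguments are $O(1)$ in uniform norm and $O(L_t^\theta)$ in $\mathcal G$. On a fixed ball, $\|\Phi_t\|_{C^\ell}\lesssim(t+1)^\ell$. Since $\|f\|_{\mathcal F}\le\|1\|_{\mathcal H}\|f\|_{\mathcal H}$, (A.1) gives $L_t\le C'(t+1)^\ell L_t^\theta$ for a constant $C'\ge1$. This is impossible for $L_t=(2C'(t+1)^\ell)^{1/(1-\theta)}$, and $\ell/(1-\theta)=m$. ∎

## B Policy Mirror Descent

**Proof of Lemma 3.** Let $W_t=\eta^{-1}\log\mathsf P_0e^{\eta Q_t}$. Then $W_0=0$, and (3) gives

$$\log\frac{\pi_{t+1}}{\pi_t}=\eta(\hat q_t-W_{t+1}+W_t),\qquad\log\frac{\pi_T}{\pi_0}=\eta(Q_T-W_T).$$

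By Jensen's inequality, $\log(\pi'/\pi)$ has nonpositive mean under $\pi$ and nonnegative mean under $\pi'$. Also $\log(\pi_T/\pi_0)\le D_0$. Hence

$$\mathsf P_t\hat q_t\le W_{t+1}-W_t\le\mathsf P_{t+1}\hat q_t,\tag{B.1}$$

$$Q_T-D_0/\eta\le W_T\le\mathsf P_TQ_T.\tag{B.2}$$

From (B.1), $\mathsf P_{t+1}q_t\ge v_t-2\epsilon$. By (2), $v_{t+1}\ge v_t-2h\epsilon$, and so $q_t\le q_{t+1}+2\gamma h\epsilon$. Returning to (B.1) and using $1+2\gamma h=2h-1$, we obtain

$$v_t-\epsilon\le W_{t+1}-W_t\le v_{t+1}+(2h-1)\epsilon.$$

Average over $t<T$, and write $\bar v=\frac1T\sum_{t<T}v_t$:

$$\bar v-\epsilon\le\frac{W_T}T\le\bar v+\frac{h\|r\|_\infty}T+(2h-1)\epsilon.$$

Now $Q_T/T$ is uniformly within $\epsilon$ of $r+\gamma\mathsf T\bar v$. Therefore (B.2) yields

$$\mathsf P_{\pi_*}(r+\gamma\mathsf T\bar v)\le\bar v+\frac{c_0}{hT}+2h\epsilon,\qquad\mathsf P_T(r+\gamma\mathsf T\bar v)\ge\bar v-2\epsilon.$$

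By (2), $v_{\pi_*}\le\bar v+c_0/T+2h^2\epsilon$ and $v_T\ge\bar v-2h\epsilon$. Subtracting proves the lemma. ∎

## C POWR Convergence Rates

### C.1 Proof of Lemma 4

**Effective dimension.** We first check that

$$\operatorname{Tr}\,C_\rho(C_\rho+\lambda)^{-1}\lesssim\lambda^{-p}.\tag{C.1}$$

The minimal-norm extension, multiplied by a cutoff, maps $\mathcal H$ linearly and boundedly into the periodic space $H^s$ of a large cube. For $N\ge1$, let $\Pi$ be the orthogonal projection onto those $g\in\mathcal G$ whose extended components have no Fourier modes with $|j|\le N$. This subspace has codimension $O(N^d)$.

On it, Cauchy–Schwarz gives $\|g\|_\infty^2\lesssim\|g\|_{\mathcal G}^2\sum_{|j|>N}|j|^{-2s}$. Hence $\|\Pi\psi(z)\|^2\lesssim N^{d-2s}$ for all $z$. The trace in (C.1) is thus at most

$$\operatorname{Tr}(\mathsf{Id}-\Pi)+\lambda^{-1}\mathbb E\|\Pi\psi_1\|^2\lesssim N^d+\lambda^{-1}N^{d-2s}.$$

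Taking $N=\lambda^{-1/(2s)}$ proves (C.1).

**Error identity.** We treat rewards and transitions together. Define $\Theta:\mathbb R\oplus\mathcal F\to\mathcal G$ by $\Theta(c,f)=cr+\mathsf Tf$. Define $\Theta_n$ in the same way from $r_n$ and $\mathsf T_n$, and put $E=\Theta_n-\Theta$. The residuals

$$\xi_i=\big(r(z_i),\varphi(x_i')\big)-\Theta^*\psi_i$$

are bounded, and $\mathbb E[\xi_i|z_i]=0$ by the reproducing property. The definition of the estimators reads $(C_n+\lambda)E=\frac1n\sum_i\psi_i\otimes\xi_i-\lambda\Theta$. With $R=(C_\rho+\lambda)^{-1}$, this becomes

$$E=UE+V-\lambda R\Theta,\qquad U=R(C_\rho-C_n),\qquad V=\frac1n\sum_iR\psi_i\otimes\xi_i.\tag{C.2}$$

**Concentration.** The operators $-U$ and $V$ are the centered empirical means of $R\psi_i\otimes\psi_i$ and $R\psi_i\otimes\xi_i$. In Hilbert–Schmidt norm these summands are $O(1/\lambda)$. By (C.1), their second moments are at most a constant times $\operatorname{Tr}(C_\rho R^2)\lesssim\lambda^{-1-p}$. Two applications of Bernstein's inequality give, with probability at least $1-4e^{-\delta}$,

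$$\|U\|_{\rm HS}+\|V\|_{\rm HS}\lesssim\delta\Big(\frac1{n\lambda}+\frac1{\sqrt{n\lambda^{1+p}}}\Big)\le2\delta\lambda^b=2\delta n^{-\alpha_0}.$$

Assumption 1 gives $\|\lambda R\Theta\|_{\rm HS}\lesssim\|\lambda RC_\rho^\beta\|\lesssim\lambda^b$.

If $\mathcal X$ is finite, then $C_\rho$ is invertible and $\|R\|\lesssim1$. The same three terms are then $O(\delta n^{-1/2})$ for $\lambda=n^{-1/2}$.

In either case, each of the three terms is at most $c\delta n^{-\alpha_0}$ for a constant $c$. Take $C_1=8c$. Then $\|U\|\le1/2$, and (C.2) gives $\|E\|_{\rm HS}\le4c\delta n^{-\alpha_0}=\varepsilon/2$. This implies (6). ∎

### C.2 Proof of Theorem 5

Let $\varepsilon=C_1\delta n^{-\alpha_0}$ and $C=C_1\max(h\|r\|_\infty,4h^3\kappa)$. Every policy has gap at most $h\|r\|_\infty$, so (a) and (c) are trivial if $\varepsilon>1$. Otherwise we work on the event of Lemma 4, which does not depend on $T$.

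If the first $T$ systems are nonsingular, Lemma 1 gives $\|\hat q_t-q_t\|_\infty\le h\kappa\varepsilon\hat L_T$ for $t<T$. Lemma 3 then proves (c).

If $\varepsilon L_T\le1$, Lemma 2 shows that these systems are nonsingular and that $\hat L_T\le L_T$, which proves (a). If $\varepsilon L_T>1$, then (a) is again trivial.

For (b), put $y=CL_T\delta n^{-\alpha_0}$ and use $y\le1/T+Ty^2$. We have $2\alpha_0\ge b/(1+b)\ge\beta/(1+2\beta)$, so $n^{-2\alpha_0}\le n^{-\alpha}$. Finally, $y\le1/T$ when $n\ge(C\delta TL_T)^{1/\alpha_0}$. ∎

## D The Lower Bound

We prove Theorem 6 by hiding the better action in perturbations of $\tau$ that smooth functions barely detect. Put $M=(2\beta+1)d$, and $\omega_k=2^{-k}$ for $k\ge1$.

### D.1 The construction

**Reward.** Consider the segment $x(y)=(y,0,\dots,0,-\frac12)$, $|y|\le\frac12$. Choose $f_0\in C_c^\infty\big((-1,1)^{d-1}\times(-1,0)\big)$ with $|f_0|\le1$ and $f_0(x(y))=y$. Set $r(x,a)=1+af_0(x)$.

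**Measures.** On $[-\frac12,\frac12]$ the functions $1,y,\dots,y^{M-1},|y|$ are linearly independent, and point evaluations span the dual of their span. Hence there is a finitely supported signed measure $\mu$ on this interval such that $|\mu|$ has mass one, $\mu$ annihilates polynomials of degree less than $M$, and $c_\mu:=\int|y|\,d\mu>0$.

Let $\mu_k$ be $\omega_k$ times the image of $\mu$ under $y\mapsto x(\omega_k^{2\beta+2}y)$. Then $\bar\mu=\sum_k|\mu_k|$ is a probability measure on the segment.

**Transitions.** Tile $[0,1]^{d-1}\times[\omega_k,2\omega_k]$ by a family $\mathcal I_k$ of cubes of side $\omega_k$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$, and let $\chi_I$ be its translate and dilate to the cube $I$. Given signs $\sigma_I\in\{\pm1\}$, define

$$u_k=\sum_{I\in\mathcal I_k}\sigma_I\chi_I,\qquad\tau(\cdot|x,a)=\bar\mu+a\sum_ku_k(x)\mu_k.$$

This is a probability kernel, because $|u_k|\le1$ and $\mu_k(\mathcal X)=0$.

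### D.2 The source condition holds

Let $\Lambda=2^{d+1}\sum_{|j|\le s}(-1)^{|j|}\partial^{2j}$, summing over multi-indices. Consider functions $g\in\mathcal G$ whose components are constants plus smooth functions supported in the interior of $\mathcal X$. This class is preserved by $\Lambda$. Integration by parts gives $\langle g,g'\rangle_{\mathcal G}=\int(\Lambda g)g'\,d\rho$ for all $g'\in\mathcal G$, that is, $g=C_\rho\Lambda g$. Iterating, $g=C_\rho^\beta\Lambda^\beta g$.

This applies to $r$, to $1$, and to $au_k$. Moreover,

$$\|\Lambda^\beta(au_k)\|_{\mathcal G}\lesssim\|u_k\|_{C^{(2\beta+1)s}}\lesssim\omega_k^{-(2\beta+1)s}.$$

Since $s-M>d/2$, the space $\mathcal H$ embeds in $C^M(\mathcal X)$. Taylor's formula, applied uniformly over its unit ball, shows that $\phi(x(y))$ is an $\mathcal H$-valued polynomial of degree less than $M$ plus $O(|y|^M)$. The same then holds for $\varphi=\phi\otimes\phi$. The vanishing moments of $\mu$ give

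$$\Big\|\int\varphi\,d\mu_k\Big\|_{\mathcal F}\lesssim\omega_k^{1+(2\beta+2)M}=\omega_k^{1+(2\beta+1)s}.$$

Thus the $k$-th term of the series in

$$\mathsf B=\Lambda^\beta1\otimes\int\varphi\,d\bar\mu+\sum_k\Lambda^\beta(au_k)\otimes\int\varphi\,d\mu_k$$

has Hilbert–Schmidt norm $O(\omega_k)$. The series converges, and $\mathsf T|_{\mathcal F}=C_\rho^\beta\mathsf B$. Assumption 1 therefore holds, with bounds uniform in the signs.

### D.3 No learner finds enough signs

On the segment, both actions lead to $\bar\mu$. Hence $v_{\pi_*}(x(y))=|y|+\text{const}$. For $x\in I\in\mathcal I_k$ it follows that

$$q_{\pi_*}(x,a)=\text{const}+a\sigma_I\,\gamma c_\mu\,\omega_k^{2\beta+3}\chi_I(x).$$

For any policy, $v_{\pi_*}-v_\pi\ge\max_aq_{\pi_*}(\cdot,a)-\mathsf P_\pi q_{\pi_*}\ge0$. Integrate over the cubes in $\mathcal I_k$, and use $\sum_{I\in\mathcal I_k}\int\chi_I=\omega_k\int\chi$. For a constant $c'>0$ we obtain

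$$J(\pi_*)-J(\pi)\ge c'\omega_k^{2\beta+4}Z_k,\qquad Z_k=\frac{\sum_{I\in\mathcal I_k}\int\chi_I(x)\,\pi(-\sigma_I|x)\,dx}{\sum_{I\in\mathcal I_k}\int\chi_I(x)\,dx}\in[0,1].\tag{D.1}$$

Now draw all signs independently and uniformly, and take $\pi=\hat\pi_{n_k}$ with $n_k=\omega_k^{-d}$. A given cube $I\in\mathcal I_k$ contains one of the sampled states $x_i$ with probability at most $n_k\omega_k^d2^{-d}\le1/2$. On the complementary event, $\sigma_I$ is still uniform given the data. Therefore $\mathbb EZ_k\ge1/4$, and hence $\mathbb P(Z_k\ge1/8)\ge1/8$.

By the reverse Fatou lemma,

$$\mathbb E_\sigma\Big[\limsup_k\,\mathbb P(Z_k\ge1/8\mid\sigma)\Big]\ge\frac18.$$

So there is one fixed choice of signs for which $\mathbb P(Z_k\ge1/8\mid\sigma)\ge1/10$ for infinitely many $k$. Since $\omega_k=n_k^{-1/d}$, (D.1) proves Theorem 6 with $c=c'/8$. ∎
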